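\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{relemmaone}{Lemma~\ref{transfer}}
\newtheorem*{relemmatwo}{Lemma~\ref{closure}}
\newtheorem*{retheoremone}{Theorem~\ref{main}}
\newtheorem*{retheoremtwo}{Theorem~\ref{disjunctive}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\pnot}{\mathit{not}\,}
\newcommand{\red}{P^M_{\times}}
\newcommand{\rred}{R^M_{\times}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\sle}{\trianglelefteq}

\title{A Short Proof of the Logical Characterization of the Answer Sets of
Logic Programs with Ordered Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logic Programs with Ordered Disjunction (LPODs) rank alternatives in the heads of
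their rules. Charalambidis, Rondogiannis and Troumpoukis proved that the
three-valued answer sets of a propositional LPOD, which are defined through a
reduct, are exactly its consistent, solid, $\preceq$-minimal models in a
four-valued logic. Their proof is a sequence of case analyses over truth values.
We give a short, self-contained proof of the same theorem, for finite and infinite
programs alike. It rests on one comparison between a rule and its reduct, and on
the fact that the models of the reduct are closed under pointwise minimum and under
two roundings of truth values. We also show that the extension of the theorem to
heads that are ordered disjunctions of classical disjunctions, stated in the same
paper, fails in one direction. We prove that it holds once $\preceq$ is replaced by
a smaller ordering.
\end{abstract}

\noindent\textbf{Keywords:} Ordered Disjunction, Answer Sets, Many-Valued Logic,
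Equilibrium Logic.

\section{Introduction}\label{intro}
Logic Programs with Ordered Disjunction (LPODs) \citep{Brewka02,BNS04} are answer
set programs whose rule heads have the form $C_1\times\cdots\times C_n$. Such a
head asks for $C_1$, and accepts a later literal only as a fallback for the earlier
ones. In the original semantics, answer sets are obtained from a reduct and are
then ranked by how well they satisfy the individual rules.

\citet{CRT21} showed that both stages can be replaced by comparisons between
models. They record failed preferences with a truth value $F^*$, define
three-valued answer sets by a new reduct, and prefer answer sets with fewer $F^*$
values, in the sense of set inclusion. Their main theorem (Theorem~1 of that
paper\footnote{Numbered results of \citet{CRT21}, \citet{Cabalar11} and
\citet{Ferraris11} are cited from the arXiv versions.}) then eliminates the reduct.
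It says that the three-valued answer sets are the consistent $\preceq$-minimal
models, in a four-valued logic, that avoid the fourth value $T^*$.

The published proof goes through five lemmas. Together they contain six case
analyses on the value of a rule body, with eighteen cases in all, and they rely on
a fixed-point construction of the least model of the reduct. The reason for this
length is that each auxiliary interpretation is checked afresh against the rules.
The aim of this paper is to \emph{prove the theorem while inspecting an ordered
disjunction only once}. Our contributions are as follows:
\begin{itemize}
\item We prove the theorem, in its original generality, from two short lemmas. The
      proof uses no earlier result, no induction and no fixed-point theorem. The
      only question it asks about the value of a rule body is whether it is $F$.

\item We examine the disjunctive version of the theorem
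      \citep[Theorem~2]{CRT21}, in which each $C_i$ may be a classical disjunction
      of literals. A program with two facts refutes its left-to-right direction.
      Our method proves the other direction, and gives an exact characterization
      when $\preceq$ is replaced by a smaller ordering.
\end{itemize}
Section~\ref{background} contains the definitions and Section~\ref{overview}
explains the idea. Sections~\ref{characterization} and~\ref{dlpods} state the
results, and Section~\ref{related} discusses earlier work. The complete proof of the
main theorem is Appendix~\ref{app-main}. The disjunctive case is proved in
Appendix~\ref{app-disj}.

\section{Background on LPODs}\label{background}
All notions in this section are those of \citet{CRT21}. A \emph{literal} is a
ground atom $A$ or its strong negation $\neg A$.

\begin{definition}
An LPOD is a set $P$, possibly infinite, of rules
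\begin{equation}\label{rule}
  C_1\times\cdots\times C_n \leftarrow A_1,\ldots,A_m,\pnot B_1,\ldots,\pnot B_k
\end{equation}
where $n\geq 1$, $m,k\geq 0$, and all the $C_i$, $A_i$ and $B_i$ are literals.
\end{definition}

\begin{definition}
An \emph{interpretation} $I$ maps the literals of $P$ to the chain of truth values
$F<F^*<T^*<T$. It extends to formulas as follows:
\begin{itemize}
\item The constant $F^*$ denotes the value $F^*$.
\item Conjunction, written as a comma, is $\min$, and $\vee$ is $\max$. The empty
      conjunction has the value $T$.
\item $I(\pnot\phi)$ is $T$ if $I(\phi)\leq F^*$, and $F$ otherwise.
\item $I(\phi_1\times\cdots\times\phi_n)$ is the first of
      $I(\phi_1),\ldots,I(\phi_n)$ that differs from $F^*$, and is $F^*$ if there
      is none.
\end{itemize}
We say that $I$ \emph{satisfies} $\phi\leftarrow\psi$ if $I(\phi)\geq I(\psi)$, and
that $I$ is a \emph{model} of a set of rules if it satisfies all of them. We call
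$I$ \emph{consistent} if there is no atom $A$ with $I(A)=I(\neg A)=T$, and
\emph{solid}, or \emph{three-valued}, if it gives no literal the value $T^*$.
\end{definition}

Orderings and operations on truth values are applied to interpretations pointwise.

\begin{definition}\label{reduct}
Let $M$ be solid and let $R$ be the rule~\eqref{rule}. If $M(B_j)=T$ for some $j$,
then $\rred$ is empty. Otherwise, let $r$ be the first index with $M(C_r)\neq F^*$,
or $r=n$ if there is none. Then $\rred$ consists of the rules
\[
  C_i\leftarrow F^*,A_1,\ldots,A_m \quad (1\leq i<r)
  \qquad\text{and}\qquad
  C_r\leftarrow A_1,\ldots,A_m .
\]
The \emph{reduct} $\red$ is the union of the sets $\rred$ for $R\in P$.
\end{definition}

\begin{definition}
A \emph{three-valued answer set} of an LPOD $P$ is a consistent solid
interpretation $M$ that is the $\leq$-least solid model of $\red$.
\end{definition}

\begin{definition}
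The partial order $\preceq$ on truth values has the strict pairs $F\prec F^*$,
$F\prec T^*$, $F\prec T$ and $T^*\prec T$. A model $M$ of $P$ is
\emph{$\preceq$-minimal} if $M$ is the only model $J$ of $P$, solid or not, with
$J\preceq M$.
\end{definition}

Thus $\preceq$ is $\leq$ with the two pairs $F^*<T^*$ and $F^*<T$ removed:
\begin{equation}\label{preceq}
  u\preceq v \quad\text{iff}\quad
  u\leq v \text{ and } (u=F^* \text{ implies } v=F^*).
\end{equation}

\section{An Intuitive Overview of the Proof}\label{overview}
Although answer sets are three-valued, the reduct can be evaluated in all four
values. We do so throughout, and this lets us separate two matters.

The first is the meaning of $\times$. By~\eqref{preceq}, passing from $M$ to some
$J\preceq M$ creates no new $F^*$ value. So the evaluation of a head under $J$
cannot run past the position $r$ at which it stopped under $M$. As a result, a rule
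that survives in the reduct imposes the same condition on $J$ as its reduct does.
The rules deleted from the reduct are also harmless, provided that the literals
with value $T$ in $M$ drop no lower than $T^*$.

The second is the construction of new models. We carry this out entirely in the
reduct, which contains neither $\times$ nor $\mathit{not}$. Its rules are
inequalities between a value and a minimum of values. Such inequalities survive
pointwise minima and suitable order-preserving changes of the truth values.

\begin{example}
Let $P$ consist of $a\leftarrow\pnot b$ and $b\leftarrow b$, and let
$M=\{(a,F),(b,T)\}$. The reduct is $b\leftarrow b$, which has the smaller model
$N=\{(a,F),(b,F)\}$. This $N$ violates the deleted rule, so it is not a model of
$P$. Now round the values of $N$ up to $T^*$ and take the minimum with $M$. The
result $\{(a,F),(b,T^*)\}$ is still a model of the reduct, and it satisfies the
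deleted rule too. It shows that $M$ is not $\preceq$-minimal.
\end{example}

\section{The Logical Characterization of the Answer Sets of LPODs}
\label{characterization}
We first name the changes to $M$ that keep the deleted rules satisfied.

\begin{definition}
The partial order $\sle$ on truth values has only the strict pairs $(F,F^*)$ and
$(T^*,T)$.
\end{definition}

Clearly $J\sle M$ implies $J\preceq M$. For solid $M$ we have
\begin{equation}\label{sle}
  J\sle M \quad\text{iff}\quad
  J\leq M \text{ and } J(L)\geq T^* \text{ whenever } M(L)=T .
\end{equation}
The following lemma is the only step that looks at the heads of LPOD rules.

\begin{lemma}\label{transfer}
Let $P$ be an LPOD and let $M$ be solid.
\begin{itemize}
\item[(a)] Every model $J\preceq M$ of $P$ is a model of $\red$.
\item[(b)] Every model $J\sle M$ of $\red$ is a model of $P$.
\end{itemize}
\end{lemma}

Next we introduce the two roundings.

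\begin{definition}
The interpretation $I\dn$ is obtained from $I$ by replacing $T^*$ with $F^*$. The
interpretation $I\up$ is obtained from $I$ by replacing both $F$ and $F^*$ with
$T^*$.
\end{definition}

\begin{lemma}\label{closure}
Let $P$ be an LPOD and let $M$ be solid. If $I$ and $J$ are models of $\red$, then
so are $\min(I,J)$, $I\dn$ and $I\up$.
\end{lemma}

The characterization follows from these two lemmas without any further reference
to rules.

\begin{theorem}[\citealp{CRT21}]\label{main}
The three-valued answer sets of an LPOD $P$ are exactly its consistent, solid,
$\preceq$-minimal models.
\end{theorem}

The most preferred answer sets are by definition those whose set of $F^*$ literals
is minimal under inclusion. So Theorem~\ref{main} describes them, too, in terms of
the models of $P$ alone.

\section{Answer Sets of Disjunctive LPODs}\label{dlpods}
\citet{CRT21} also consider the following class of programs.

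\begin{definition}
A DLPOD is a set of rules of the form~\eqref{rule} in which each $C_i$ is a finite
nonempty disjunction of literals. Its reduct is given by Definition~\ref{reduct}.
An \emph{answer set} of a DLPOD $P$ is a consistent solid interpretation $M$ that
is $\leq$-minimal among the solid models of $\red$.
\end{definition}

Their Theorem~2 asserts that Theorem~\ref{main} holds unchanged for DLPODs.
However, an answer set of a DLPOD need not be $\preceq$-minimal.

\begin{example}\label{counter}
Let $P$ consist of the two facts
\[
  (a\vee b)\times c \qquad\text{and}\qquad b\times c ,
\]
and let $M=\{(a,T),(b,F^*),(c,T)\}$. The reduct $\red$ consists of the fact
$a\vee b$, the rule $b\leftarrow F^*$ and the fact $c$, and $M$ satisfies all
three. Any model $N\leq M$ of the reduct has $N(c)=T$ and $N(b)=F^*$, and hence
$N(a)=T$. So $M$ is an answer set.

Now let $J=\{(a,F),(b,F^*),(c,T)\}$. Since $J(a\vee b)=J(b)=F^*$, both facts of $P$
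take the value $J(c)=T$. Thus $J$ is a model of $P$ with $J\preceq M$ and
$J\neq M$.
\end{example}

The example also refutes Lemma~10 of \citet{CRT21}. The difficulty is that $\vee$
is not monotone with respect to $\preceq$. Lowering $a$ from $T$ to $F$ turns the
value of $a\vee b$ from $T$ into $F^*$, and the evaluation of the head then moves
past position $r$. This cannot happen with $\sle$, which gives the following
corrected statement.

\begin{theorem}\label{disjunctive}
The answer sets of a DLPOD $P$ are exactly its consistent, solid, $\sle$-minimal
models. In particular, every consistent, solid, $\preceq$-minimal model of $P$ is
an answer set.
\end{theorem}

\section{Related and Future Work}\label{related}
The closest work is that of \citet{CRT21}, to whom Theorem~\ref{main} and the
underlying logic are due. Two devices of our proof have counterparts in their
Appendix~B. They too replace $T^*$ by $F^*$ in a model of the reduct. In the
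converse direction they too assign $T^*$ to the true literals that the reduct does
not support, and they treat separately the case where only $F^*$ values can be
lowered. What changes here is how these interpretations are shown to be models.
Lemma~\ref{closure} produces them inside the reduct and Lemma~\ref{transfer}
carries them to the program, so none needs a verification of its own. Their
Lemmas~2--4, on which their proof depends, become consequences of
Lemma~\ref{transfer} and Theorem~\ref{main}. The later study of strong equivalence
by \citet{CNR22} takes the solid $\preceq$-minimal models as the definition of
answer sets. We know of no other proof of Theorem~\ref{main}, and of no earlier
report of the failure shown in Example~\ref{counter}.

The plan of comparing satisfaction in a many-valued logic with satisfaction of a
reduct comes from Equilibrium Logic \citep{Pearce96,LPV01}. Lemma~\ref{transfer}
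plays the role of Proposition~3 of \citet{Ferraris11}, which makes this comparison
for the logic of Here-and-There. \citet[Lemma~2]{Cabalar11} uses a related
comparison of reducts to characterize the two-valued answer sets of LPODs. The
ordering $\sle$ follows the same tradition, since it keeps fixed the set of
literals with value at least $T^*$, just as Equilibrium Logic keeps the ``there''
world fixed. Closure under minimum in Lemma~\ref{closure} is the model intersection
property of \citet{EK76} for a chain of truth values. The fact that nondecreasing
maps commute with $\min$ and $\max$ is a standard tool in G\"odel and fuzzy logics.

Programs whose heads nest $\times$ and $\vee$ arbitrarily were considered by
\citet{KLOP08} and \citet{Cabalar11}. We have not treated them, and it would be
interesting to find a reduct that captures their solid $\sle$-minimal models.

\appendix

\section{Proofs of Section~\ref{characterization}}\label{app-main}

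\begin{relemmaone}
Let $P$ be an LPOD and let $M$ be solid.
\begin{itemize}
\item[(a)] Every model $J\preceq M$ of $P$ is a model of $\red$.
\item[(b)] Every model $J\sle M$ of $\red$ is a model of $P$.
\end{itemize}
\end{relemmaone}

\begin{proof}
In both parts $J\preceq M$. Let $R\in P$ be the rule~\eqref{rule}. If $M(B_j)=T$
for some $j$, then $\rred$ is empty, so (a) asks for nothing. In (b) we then have
$J(B_j)\geq T^*$, so the body of $R$ has the value $F$ and $J$ satisfies $R$.

Otherwise $J(B_j)\leq M(B_j)\leq F^*$ for all $j$, and the body of $R$ has the
value $v=J(A_1,\ldots,A_m)$. We show that $J$ satisfies $R$ iff it satisfies
$\rred$. Both hold if $v=F$, so let $v\geq F^*$. By~\eqref{preceq} and the choice
of $r$, we have $J(C_i)\leq F^*$ for $i<r$, and $J(C_r)\neq F^*$ unless $r=n$.
Hence the head of $R$ has the value $F$ if $J(C_i)=F$ for some $i<r$, and the value
$J(C_r)$ otherwise. So $J$ satisfies $R$ iff
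\[
  J(C_i)\geq F^* \text{ for all } i<r \qquad\text{and}\qquad J(C_r)\geq v .
\]
Since $\min\{F^*,v\}=F^*$, these inequalities say exactly that $J$ satisfies
$\rred$.
\end{proof}

\begin{relemmatwo}
Let $P$ be an LPOD and let $M$ be solid. If $I$ and $J$ are models of $\red$, then
so are $\min(I,J)$, $I\dn$ and $I\up$.
\end{relemmatwo}

\begin{proof}
Each rule of $\red$ is an inequality
\begin{equation}\label{ineq}
  I(C)\geq\min\{c,I(A_1),\ldots,I(A_m)\}, \qquad\text{with } c\in\{F^*,T\}.
\end{equation}
Taking the minimum of the inequalities for $I$ and for $J$ gives the one for
$\min(I,J)$. Each rounding is a nondecreasing map $f$ on a chain, so it commutes
with $\min$, and it has $f(c)\geq c$. Applying $f$ to~\eqref{ineq} therefore gives
the inequality for $f\circ I$.
\end{proof}

\begin{retheoremone}
The three-valued answer sets of an LPOD $P$ are exactly its consistent, solid,
$\preceq$-minimal models.
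\end{retheoremone}

\begin{proof}
Both notions require $M$ to be consistent and solid, so assume that it is. By
Lemma~\ref{transfer} with $J=M$, it is a model of $P$ iff it is a model of $\red$.
So we may also assume that it is a model of both.

Suppose that $M$ is an answer set, and let $J\preceq M$ be a model of $P$. By
Lemmas~\ref{transfer}(a) and~\ref{closure}, $J\dn$ is a solid model of $\red$.
Hence $M\leq J\dn\leq J\leq M$, and $J=M$.

Conversely, suppose that $M$ is $\preceq$-minimal, and let $N$ be a solid model of
$\red$. By Lemma~\ref{transfer}(b), any model $J\sle M$ of $\red$ equals $M$. We
apply this to $\min(M,N\up)$ and then to $\min(M,N)$, which are models of $\red$ by
Lemma~\ref{closure}. Since $N\up\geq T^*$ everywhere, \eqref{sle} gives
$\min(M,N\up)\sle M$. Hence $\min(M,N\up)=M$, and so $N(L)=T$ whenever $M(L)=T$.
Now~\eqref{sle} gives $\min(M,N)\sle M$. Hence $\min(M,N)=M$, that is, $M\leq N$.
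\end{proof}

\section{Proofs of Section~\ref{dlpods}}\label{app-disj}

\begin{retheoremtwo}
The answer sets of a DLPOD $P$ are exactly its consistent, solid, $\sle$-minimal
models. In particular, every consistent, solid, $\preceq$-minimal model of $P$ is
an answer set.
\end{retheoremtwo}

\begin{proof}
Let $M$ be consistent and solid. We first check what remains of the two lemmas.

Let $J\sle M$ and let $C$ be a disjunction of literals. Then $J(C)\leq M(C)$. If
$J(C)=F^*$, then by~\eqref{sle} no literal of $C$ has the value $T$ in $M$, so
$M(C)=F^*$. Thus $J(C)\preceq M(C)$ by~\eqref{preceq}. The proof of
Lemma~\ref{transfer} uses nothing else about the $C_i$, and so it shows:
\begin{equation}\label{dtransfer}
  \text{if } J\sle M, \text{ then } J \text{ is a model of } P
  \text{ iff it is a model of } \red .
\end{equation}
Taking $J=M$, we may assume that $M$ is a model of both. The roundings commute with
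$\max$ as well as with $\min$, so they preserve the models of $\red$, exactly as in
Lemma~\ref{closure}.

Suppose that $M$ is an answer set, and let $J\sle M$ be a model of $P$.
By~\eqref{dtransfer}, $J$ is a model of $\red$, so $J\dn$ is a solid model of
$\red$. As $J\dn\leq J\leq M$, minimality gives $J\dn=M$, and hence $J=M$.

Conversely, suppose that $M$ is $\sle$-minimal. Let $N\leq M$ be a solid model of
$\red$, and put $J=\min(M,N\up)$, so that $J\sle M$. Consider a rule
$C\leftarrow\beta$ of $\red$. Some literal $L$ of $C$ attains both $M(C)$ and
$N\up(C)$. Indeed, if $C$ has a literal with value $T$ in $N$, that literal has the
value $T$ in $M$ and in $N\up$. If not, $N\up$ is constant on the literals of $C$,
and any literal attaining $M(C)$ will do. Since $M$ and $N\up$ satisfy the rule,
\[
  J(C)\geq J(L)=\min\{M(C),N\up(C)\}\geq\min\{M(\beta),N\up(\beta)\}=J(\beta).
\]
So $J$ is a model of $\red$, and by~\eqref{dtransfer} a model of $P$. Hence $J=M$,
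and $N(L)=T$ whenever $M(L)=T$. Then $N\sle M$ by~\eqref{sle}, so $N$ is a model of
$P$ by~\eqref{dtransfer}, and $N=M$. Thus $M$ is an answer set.

Finally, $\sle$ is contained in $\preceq$, so every $\preceq$-minimal model is
$\sle$-minimal.
\end{proof}

\end{document}
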